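# Multi-phase Optimization Dynamics of ReLU Networks on Clustered Data: Hidden Convexity and Sharp Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ma proved that Gradient Flow on a two-layer ReLU network passes through four phases when the training set consists of two nearly parallel inputs. In this work, we prove the four-phase dynamics for two clusters with any number of points and with diameters proportional to the distance between them, and we find the leading constants of the transition times. For two inputs at any acute angle, we determine the phase diagram and the sharp threshold for neuron reactivation. The mechanism is that training becomes a convex flow whenever each input correlates more with its own class than with the other. For all such data, and at every initialization scale, we also obtain the limiting direction and the exact asymptotics of the loss. When both layers are trained, the limit is the global max-margin predictor.

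## 1 Introduction

Outside the lazy regime, ReLU networks condense, stall on plateaus, and change their activation patterns repeatedly. Few analyses follow these behaviors from initialization to convergence. For classification, most of those that do assume orthogonally separable data [2–6]. On such data the two classes are eventually fitted by separate linear subnetworks.

Positively correlated classes do not decouple in this way. Wang and Ma [1] treated the case of two distinct inputs at a small angle $\Delta$. They found four phases: condensation, a plateau, deactivation, and reactivation. Their proof rests on closed planar ODEs for the two predictions, which are unavailable with more inputs, and their evidence for noisy data is numerical. To our knowledge, the theorem has not been extended beyond two inputs.

**In this work**, we replace the planar ODEs by a convexity principle and obtain four results.

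- **Reduction.** On general clustered data, a network with small initialization stays uniformly close, for all time, to a convex flow of two neurons (Theorem 4.1).
- **Four phases for clusters.** The four phases persist for clusters of diameter proportional to $\Delta$. The ends of the plateau and of Phase II are determined to leading order (Theorems 4.3–4.5).
- **Convergence at every scale.** We identify the loss asymptotics, the limiting direction, and exactly when that direction is optimal (Theorems 4.6 and 4.7).
- **Sharp threshold.** For two inputs, we determine which phases occur at every acute angle and class imbalance, boundary cases aside (Theorem 4.8).

## 2 Other Related Works

Orthogonally separable data were introduced by Phuong and Lampert [2] and studied through convex duality in [3]. Englert and Lazić [4] removed the need for small initialization. Min, Mallada and Vidal [5] quantified the early alignment described in [12], using trapping regions for the neurons. Our invariant cones are analogues of these regions. Extensions to neural collapse [6] and convolutional networks [7] still exclude positive correlation between the class signals. Other trajectory analyses treat orthogonal inputs [8, 9], nearly orthogonal inputs [11], or regression with one teacher neuron [10].

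Once the loss is small, homogeneous networks converge in direction to KKT points of a margin problem [13, 14]. These points need not be local optima [16]. Lyu et al. [15, Appendix H] showed that they are global optima on orthogonally separable data. Our proof of Theorem 4.7(S2) follows their plan, but the problems for the two classes are now coupled.

## 3 Preliminaries

**Basic Notations.** We write $\sigma(z)=\max\{z,0\}$, and $A\sim B$ when $A/B\to1$. Identities involving derivatives hold almost everywhere.

### 3.1 Binary Classification with Two-layer ReLU Networks

The training set has $n$ distinct inputs $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, labels $y_i=\pm1$, and empirical frequencies $\omega_i$. The classes $I_+$ and $I_-$ are nonempty. Put $\omega=\min_i\omega_i$ and $p=\sum_{I_+}\omega_i/\sum_{I_-}\omega_i$. The network and the loss are
$$f(x)=\sum_{k=1}^m a_k\sigma(\langle b_k,x\rangle),\qquad \mathcal L=\sum_i\lambda_i,\qquad \lambda_i=\omega_ie^{-y_if(x_i)}.$$
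We write $\mathcal L_\pm=\sum_{I_\pm}\lambda_i$. As in [1], half of the $a_k$ equal $a:=\kappa_2/\sqrt m$ and half equal $-a$. They are fixed unless stated otherwise. The *sign* of neuron $k$ is the sign of $a_k$.

### 3.2 Gradient Flow and Initialization

A solution of Gradient Flow (GF) is a locally absolutely continuous curve satisfying
$$\dot b_k=a_k\sum_i\lambda_iy_i\xi_{ki}x_i,\qquad \xi_{ki}\in\partial\sigma(\langle b_k,x_i\rangle),\tag{1}$$
with measurable *gates* $\xi_{ki}$. This includes all Clarke solutions. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds with these gates, and $\dot{\mathcal L}=-\|\dot\theta\|^2$, where $\theta$ collects the trained weights.

We assume $\|b_k(0)\|\le\kappa_1/\sqrt m$. *Random initialization* means that the $b_k(0)$ are independent and uniform on the sphere of that radius.

A neuron is *dead* if all its preactivations $\langle b_k,x_i\rangle$ are nonpositive. A solution is *regular* if dead neurons never move, which is the convention of [1, 5]. Regular solutions exist: freeze each neuron when it dies and continue with the others. Theorems 4.6 and 4.7 do not need regularity.

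### 3.3 Clustered Data beyond Two Points

**Assumption 3.1 (Clustered data).** There is $\gamma>0$ such that
$$\langle x_l,x_i\rangle\ge\gamma+\sigma(\langle x_l,x_j\rangle)\qquad\text{whenever }y_l=y_i\ne y_j.$$

This is the strict separation property from clustering theory [17], together with positive correlation inside each class. It covers all orthogonally separable data and the data of [1]. We assume it throughout. The phase analysis uses the following special case.

**Assumption 3.2 (Narrow clusters).** We have $p>1$. The inputs are unit vectors $x_i=x_0+\Delta z_i+O(\Delta^2)$, where $x_0$ is a unit vector and the $z_i\perp x_0$ are fixed and distinct. The convex hulls of $\{z_i\}_{I_+}$ and $\{z_i\}_{I_-}$ are at distance $1$, and each has diameter at most $\rho<1/2$.

For small $\Delta$, Assumption 3.1 then holds with $\gamma=\Theta(\Delta^2)$. The data of [1] have $\rho=0$.

**Definition 3.3.** The *lead* of a neuron of sign $s$ on an input $i\in I_s$ is
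$$h_{ki}=\langle b_k,x_i\rangle-\max_{j\in I_{-s}}\sigma(\langle b_k,x_j\rangle).$$
The neuron is a *leader* if one of its leads is positive, and *specialized* if all are. It is *living* if it is specialized at some time. A living neuron is *fully active* when all its preactivations are positive, and *clipped* otherwise.

## 4 Characterization of the Optimization Dynamics

**Additional Notations.** Let $\mathcal K_\pm$ be the sets of living neurons of each sign, and put
$$m_\pm=|\mathcal K_\pm|,\qquad \alpha=m_-/m_+,\qquad \beta=\kappa_2^2m_+/m.$$
We rescale the living neurons as $u_k=am_+b_k$ for $k\in\mathcal K_+$ and $v_k=am_-b_k$ for $k\in\mathcal K_-$. For $u,v\in\mathbb R^d$, define the concave functions
$$q_i(u,v)=\begin{cases}\langle u,x_i\rangle-\sigma(\langle v,x_i\rangle),&i\in I_+,\\ \langle v,x_i\rangle-\sigma(\langle u,x_i\rangle),&i\in I_-.\end{cases}$$
Then $\Phi=\sum_i\omega_ie^{-q_i}$ and $\log\Phi$ are convex. The *reduced flow* is the unique solution of
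$$(\dot u,\dot v/\alpha)\in-\beta\,\partial\Phi(u,v),\qquad u(0)=v(0)=0.\tag{2}$$

### 4.1 A Brief Overview

Phase I selects the living neurons and collapses them onto the reduced flow. The later phases have the following activation patterns.

| | Phase II | Phase III | Phase IV |
|---|---|---|---|
| $\mathcal K_+$ | fully active | clipped | clipped |
| $\mathcal K_-$ | clipped | clipped | fully active |

### 4.2 Phase I. Condensation onto a Convex Flow

**Theorem 4.1 (Reduction).** Suppose $\eta:=\kappa_1\kappa_2/(\gamma\omega)\le1/10$. Every regular solution has the following properties.

**(S1)** At time $T_{\rm I}=8\eta/\kappa_2^2$, every neuron is dead or specialized, and it remains so.

**(S2)** If $m_\pm\ge1$, then for all $t\ge0$ and all living neurons,
$$\|u_k(t)-u(t)\|\le35\eta,\qquad \|v_k(t)-v(t)\|\le35\eta.$$

**Initial condensation.** The reduced flow leaves the origin along minus the least-norm element of $\partial\Phi(0)$. The living neurons therefore align with its two components when $\eta\ll\beta t\ll1$. For two inputs, these are the directions found in [1].

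**Proposition 4.2 (Number of living neurons).** Under Assumption 3.2, let $g$ be a standard Gaussian vector and put
$$\chi=\mathbb P\Big(\min_{I_+}\langle g,z_i\rangle>\max_{I_-}\langle g,z_j\rangle\Big)\in(0,\tfrac12].$$
Fix $\epsilon>0$, let $\Delta$ and $\eta$ be small enough, and let $m\ge C_\epsilon\log(2/\delta)$. With probability at least $1-\delta$ over the random initialization, every regular solution satisfies
$$|m_+/m-\tfrac14|\le\epsilon,\qquad \chi-\epsilon\le\alpha\le1-\chi+\epsilon.$$
Moreover, $\chi=1/2$ if the $z_i$ are collinear, and $\chi\to1/2$ as $\rho\sqrt{\log n}\to0$.

The proofs are in Appendix B.

### 4.3 Phase II. A Staircase of Plateaus

**Setting of Theorems 4.3–4.5.** We consider regular solutions under Assumption 3.2, in the limit $\Delta\to0$ with $\kappa_1\kappa_2=o(\Delta^4)$. We assume that $\alpha$ lies in a fixed compact subset of $(0,\alpha_0)$, where
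$$\alpha_0=\frac1{1+2\rho}\ \text{ if the $z_i$ are collinear},\qquad \alpha_0=\frac{1-2\rho}{1+2\rho}\ \text{ otherwise}.$$
By Proposition 4.2, this holds with high probability for collinear $z_i$ and every $\rho<1/2$. It also holds in any dimension when $\rho\sqrt{\log n}$ is below an absolute constant. Error terms may depend on the $z_i$, the $\omega_i$ and the compact set. They are uniform in the width and the initial directions.

Introduce the slow time $\tau=(1+\alpha)\beta\Delta^2t$ and the functions
$$R_\pm(\zeta)=\sum_{I_\pm}\omega_ie^{\mp\langle\zeta,z_i\rangle},\qquad R=2\sqrt{R_+R_-}.$$
Thus $R$ is the loss of a linear classifier on the $z_i$ with the best intercept. Define
$$\frac{d\zeta}{d\tau}=-\nabla R(\zeta),\quad\zeta(0)=0,\qquad F_i(\tau)=\langle\zeta,z_i\rangle+\frac12\log\frac{R_+(\zeta)}{R_-(\zeta)}.$$
All $F_i$ start at $\frac12\log p$. Lemma C.1 shows that each $y_iF_i$ increases strictly to $+\infty$, and that
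$$D(\tau)=\alpha\max_iF_i(\tau)+\min_iF_i(\tau)$$
decreases strictly to $-\infty$. Let $\tau_j$ be the zero of $F_j$ for $j\in I_-$, and let $\tau_{\rm II}$ be the zero of $D$.

Fix any $\tau_0\in(0,\min_j\tau_j)$, and let $t_0$ be the corresponding time. Let $T_{\rm II}$ be the first time after $t_0$ at which a neuron of $\mathcal K_+$ is clipped.

**Theorem 4.3 (Phase II).**

**(S1)** $f(x_i)=F_i(\tau)+o(1)$, locally uniformly in $\tau\in(0,\infty)$.

**(S2)** $T_{\rm II}\sim\tau_{\rm II}/((1+\alpha)\beta\Delta^2)$.

**(S3)** On $[t_0,T_{\rm II})$, all of $\mathcal K_+$ is fully active and all of $\mathcal K_-$ is clipped.

**Plateaus of training accuracy.** By (S1), the accuracy equals $p/(1+p)$ from $t_0$ until a time $T_{\rm plat}$ at which $\tau=\min_j\tau_j+o(1)$. Each negative input $x_j$ is then learned at slow time $\tau_j+o(1)$. This is the staircase observed numerically in [1, Appendix A.3].

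The proof is in Appendix C.

### 4.4 Phase III. Neuron Deactivation

Let $T_{\rm II}^{\rm PT}$ be the first time from $T_{\rm II}$ on at which all of $\mathcal K_+$ is clipped. Let $T_{\rm III}$ be the infimum of the times after $T_{\rm II}$ at which a neuron of $\mathcal K_-$ is fully active.

**Theorem 4.4 (Phase III).**

**(S1)** $\beta(T_{\rm II}^{\rm PT}-T_{\rm II})=o(1)$ and $\beta(T_{\rm III}-T_{\rm II})=\Theta(1)$. Every living neuron is clipped on $[T_{\rm II}^{\rm PT},T_{\rm III}]$.

**(S2)** For two inputs at angle $\Delta$,
$$T_{\rm plat}\sim\frac{2(1+p)(1-p^{-1/2})}{(1+\alpha)\beta\Delta^2},\qquad T_{\rm II}\sim\frac{2(1+p)\big(p^{\frac\alpha{1-\alpha}}-p^{-1/2}\big)}{(1+\alpha)\beta\Delta^2},$$
$$T_{\rm III}-T_{\rm II}\sim\frac{(1+\alpha)(1+p)\,p^{\frac\alpha{1-\alpha}}}{2(1-\alpha)\beta}.$$

The proof is in Appendix D.

### 4.5 Phase IV. Neuron Reactivation and Directional Convergence

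**Theorem 4.5 (Phase IV).** All of $\mathcal K_+$ is clipped for every $t\ge T_{\rm II}^{\rm PT}$. All of $\mathcal K_-$ is fully active for every $t\ge T_{\rm III}+O(1/\beta)$.

The next two theorems need only Assumption 3.1. They allow **any initial weights and any solution** of (1).

**Theorem 4.6 (Directional Convergence).**

**(S1)** $\mathcal L\to0$ if and only if each sign has a leader at some time. For unit inputs and random initialization at any scale, this has probability at least $1-2e^{-m/(4n)}$.

**(S2)** In that case, let $(\bar u,\bar v)$ be the unique solution of
$$\min\ \|u\|^2+\|v\|^2/\alpha\quad\text{subject to}\quad q_i(u,v)\ge1\ \text{ for all }i.\tag{3}$$
Then, as $t\to\infty$,
$$\frac{u_k(t)}{\log t}\to\bar u,\qquad\frac{v_k(t)}{\log t}\to\bar v,\qquad\mathcal L\sim\frac{\|\bar u\|^2+\|\bar v\|^2/\alpha}{\beta t}.$$
Each non-living neuron travels a total distance of at most $2\|b_k(0)\|/\gamma$.

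The *max-margin problem* is to minimize $\frac12\|\theta\|^2$ subject to $y_if(x_i)\ge1$ for all $i$.

**Theorem 4.7 (Implicit Bias).** Suppose each sign has a leader at some time.

**(S1)** The limit of $\theta(t)/\log t$ is the unique global solution of the max-margin problem for the subnetwork of living neurons. It is a local solution for the whole network if and only if every neuron is living.

**(S2)** Suppose instead that both layers are trained by Clarke gradient flow, with $|a_k(0)|\ge\|b_k(0)\|$ and $a_k(0)\ne0$. Then $\mathcal L\to0$, every KKT point of the max-margin problem is a global solution, and
$$\frac{f(x)}{\|\theta(t)\|^2}\to\frac{\sigma(\langle u^\circ,x\rangle)-\sigma(\langle v^\circ,x\rangle)}{2(\|u^\circ\|+\|v^\circ\|)}\qquad\text{for all }x.$$
Here $(u^\circ,v^\circ)$ is the unique minimizer of $\|u\|+\|v\|$ under the constraints of (3).

**Dependence on initialization.** With a fixed second layer, the limiting predictor depends on the initialization only through $\alpha$. Training the second layer removes this dependence.

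The proofs are in Appendix E.

### 4.6 The Phase Diagram for Two Inputs

Take two unit inputs at any angle $\Delta\in(0,\pi/2)$, and write $c=\cos\Delta$. By symmetry we may assume $p\ge1$.

**Theorem 4.8 (Phase Diagram).** Assume $pc\neq1$.

**(S1)** For $\alpha\notin\{c,1/c\}$, the reduced flow passes through exactly the following patterns.

| | $\alpha<c$ | $c<\alpha<1/c$ | $\alpha>1/c$ |
|---|---|---|---|
| $pc>1$ | II, III, IV | II, III | II |
| $pc<1$ | III, IV | III | III, II |

Fix $\epsilon>0$. For $\eta$ small enough, locally uniformly in $\alpha$, every regular solution has the same pattern as the reduced flow at all times more than $\epsilon/\beta$ away from $0$ and from the switching times.

**(S2)** Under random initialization, as $m\to\infty$ and $\eta\to0$, the ratio $\alpha$ converges in probability. The limit is $1$ if $pc<1$. If $pc>1$, it is
$$\alpha_*=\frac12+\frac1\pi\arctan\frac{p\sin\Delta}{p\cos\Delta-1}.$$

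**Threshold for reactivation.** Boundary cases aside, a wide network shows all four phases exactly when $p\cos\Delta>1$ and $\alpha_*<\cos\Delta$. Reactivation therefore fails for $\Delta\ge\pi/4$. It also fails at every angle when $p\cos\Delta$ is close enough to $1$.

The proof is in Appendix F.

## 5 Discussion and Comparison

**Comparison with Wang and Ma [1].**

| | [1] | This work |
|---|---|---|
| Data for the four phases | two inputs | clusters of diameter $\rho\Delta$ |
| Scale for the four phases | $\kappa_1/\kappa_2=O(\Delta^8)$, $\kappa_2\le1$ | $\kappa_1\kappa_2=o(\Delta^4)$ |
| $T_{\rm plat}$, $T_{\rm II}$ and final loss | orders of magnitude | leading constants |
| $\alpha$ for two inputs | between $0.258$ and $0.977$ | exact limit |
| Condition for reactivation, two inputs | sufficient | sharp |
| Limiting direction | two inputs, small scale | Assumption 3.1, any scale |

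Adding amounts in $[0,\Delta/4]$ to the angles of the inputs, as in their noisy experiment, gives collinear clusters with $\rho\le1/3$. Theorems 4.3–4.5 cover such data for small $\Delta$.

Theorem 4.7(S1) confirms their conclusion that the limit is not a local optimum, and shows that dead neurons are the only cause. It also repairs the argument. The perturbation in their proof moves only living neurons and lowers $f(x_+)$ below $1$, so it is infeasible.

**Comparison with orthogonally separable data.** Theorem 4.7(S2) extends the max-margin conclusions of [2–4, 15] to classes whose correlation may be arbitrarily close to $1$. On their narrower class of data, Englert and Lazić [4] need a weaker starting condition than the existence of leaders.

## 6 Conclusion and Future Work

On clustered data, GF confines the living neurons to cones on which the loss is convex, and the four phases are features of the resulting convex flow. Our phase theorems for clusters are asymptotic in $\Delta$, with the cluster shapes and frequencies held fixed. With two trained layers, we describe the limit but not the intermediate phases. These phases, other losses, and discrete step sizes remain to be studied.

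---

# Appendix

## A Proof Preparation

We use three known results.

**(F1) Convex flows [18].** For a finite convex function $\Psi$ on a Euclidean space, $\dot\theta\in-\partial\Psi(\theta)$ has a unique solution from each point. The distance between two solutions is nonincreasing. The right derivative of a solution is minus the least-norm subgradient, and its norm is nonincreasing.

**(F2) Slepian's inequality [19].** For a centered Gaussian vector with unit variances, the probability that all coordinates are positive is nondecreasing in the correlations.

**(F3) Margins [13, Theorem 4.4 and Appendix C].** For homogeneous ReLU networks, every solution of the max-margin problem is a KKT point. If $\mathcal L\to0$ along Clarke gradient flow, every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point.

Define the *activity* of neuron $k$ by $A_k(t)=\int_0^t|a_k|\sum_l\lambda_l\xi_{kl}$.

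**Lemma A.1 (Leads increase).**

**(a)** Along (1), we have $\dot h_{ki}\ge\gamma\dot A_k$ and $\frac\gamma2\dot A_k\le\|\dot b_k\|\le\dot A_k$. In particular, a neuron is specialized once $A_k>2\|b_k(0)\|/\gamma$, and specialization is permanent.

**(b)** Along the reduced flow, all leads of $u$ and $v$ are nonnegative.

**(c)** Suppose $0\ne b=s\sum_l\mu_ly_l\xi_lx_l$ with $\mu_l\ge0$ and $\xi_l\in\partial\sigma(\langle b,x_l\rangle)$. Then $b$ is specialized as a neuron of sign $s$.

*Proof.* Let $V=s\sum_lc_ly_lx_l$ with $c_l\ge0$. For $i\in I_s$ and $j\in I_{-s}$, Assumption 3.1 gives
$$\langle V,x_i-x_j\rangle\ge\gamma\sum_lc_l,\qquad\text{and}\qquad\langle V,x_i\rangle\ge\gamma\sum_lc_l\ \text{ if $c$ vanishes on }I_{-s}.\tag{4}$$

For (a), take $V=\dot b_k$. The lead is the minimum of $\langle b_k,x_i\rangle$ and the functions $\langle b_k,x_i-x_j\rangle$. Almost everywhere, its derivative equals that of any function attaining the minimum. If some $\langle b_k,x_j\rangle\ge0$, a difference attains the minimum, and the first inequality in (4) applies. Otherwise all gates on $I_{-s}$ vanish, and the second applies. The bounds on $\|\dot b_k\|$ follow from (4) and $\|x_l\|\le1$. Finally, $h_{ki}(0)\ge-2\|b_k(0)\|$.

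This argument does not use the values of the gates on $I_s$, so it also proves (b). The same two cases with $V=b$ prove (c). ∎

## B Proofs of Optimization Dynamics in Phase I

**Proof of Theorem 4.1.** Put $\varepsilon=\kappa_1\kappa_2\le\eta/2$. Since $\mathcal L\le\mathcal L(0)\le e^\varepsilon$ and $\|\dot b_k\|\le a\mathcal L$,
$$am\|b_k(t)\|\le\varepsilon+8e^\varepsilon\eta\le9\eta\qquad(t\le T_{\rm I}).\tag{5}$$
Thus $|f(x_l)|\le9\eta$ and $\lambda_l\ge\omega/3$ on $[0,T_{\rm I}]$. A neuron that is not dead at $T_{\rm I}$ has had a positive preactivation at every earlier time. Hence
$$A_k(T_{\rm I})\ge\frac{a\omega T_{\rm I}}3=\frac{8\kappa_1}{3\gamma\sqrt m},$$
and Lemma A.1(a) gives (S1).

After $T_{\rm I}$, the living neurons follow the subgradient flow of the convex function $\sum_i\omega_ie^{-Q_i}$, where
$$Q_i=a\sum_{k\in\mathcal K_{y_i}}\langle b_k,x_i\rangle-a\sum_{k\in\mathcal K_{-y_i}}\sigma(\langle b_k,x_i\rangle).\tag{6}$$
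Another solution of this flow is $b_k^0=u/(am_+)$ on $\mathcal K_+$ and $b^0_k=v/(am_-)$ on $\mathcal K_-$. Since $\Phi\le1$ along (2), it satisfies $am\|b_k^0\|\le8\eta$ on $[0,T_{\rm I}]$. Together with (5), this proves (S2) up to $T_{\rm I}$.

For later times, (F1) gives $\sum_k\|b_k-b_k^0\|^2\le m\,(17\eta/(am))^2$. By Cauchy–Schwarz, the mean of the $u_k$, which is $a\sum_{\mathcal K_+}b_k$, lies within $17\eta$ of $u$. For $k,k'\in\mathcal K_+$, monotonicity of $\partial\sigma$ gives
$$\tfrac12\tfrac d{dt}\|b_k-b_{k'}\|^2=-a\sum_{j\in I_-}\lambda_j(\xi_{kj}-\xi_{k'j})\langle b_k-b_{k'},x_j\rangle\le0.$$
So $\|u_k-u_{k'}\|\le18\eta$ by (5), and $\|u_k-u\|\le35\eta$. The negative neurons are treated in the same way. ∎

**Proof of Proposition 4.2.** On $[0,T_{\rm I}]$ we have $\lambda_l=\omega_l(1+O(\eta))$. Fix $\epsilon'>0$ and let $\hat b=b_k(0)/\|b_k(0)\|$. Take $\Delta$ and $\eta$ small. If $\langle\hat b,x_0\rangle<-\epsilon'$, the neuron is dead from the start. If $\langle\hat b,x_0\rangle>\epsilon'$, it starts fully active, and we consider three cases.

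1. *The neuron is positive.* Since $p>1$, all its preactivations increase on $[0,T_{\rm I}]$. It lives.

2. *It is negative and $\min_{I_-}\langle\hat b,z_j\rangle>\max_{I_+}\langle\hat b,z_i\rangle+\epsilon'$.* It starts specialized, so it lives.

3. *It is negative and $\min_{I_+}\langle\hat b,z_i\rangle>\max_{I_-}\langle\hat b,z_j\rangle+\epsilon'$.* The gap $\min_{I_+}\langle b_k,x_i\rangle-\max_{I_-}\langle b_k,x_j\rangle$ starts above $\epsilon'\Delta\|b_k(0)\|/2$ and changes at rate $O(\Delta^2)\dot A_k$. While the gap is positive and $t\le T_{\rm I}$, either all gates on $I_+$ equal $1$ or all gates on $I_-$ vanish. In both cases every preactivation decreases at rate $\Omega(\dot A_k)$. Closing the gap requires $A_k=\Omega(\epsilon'\|b_k(0)\|/\Delta)$, but the neuron is dead once $A_k$ exceeds a constant multiple of $\|b_k(0)\|$. It cannot specialize by $T_{\rm I}$, so it dies.

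As $\epsilon'\to0$, the two conditions on $\langle\hat b,x_0\rangle$ each have probability tending to $1/2$. For a negative neuron, cases 2 and 3 each have probability tending to $\chi/2$. These events depend only on the neuron's own initial direction, so Hoeffding's inequality gives the stated bounds.

We have $\chi>0$ because the hulls are disjoint, and $\chi\le1/2$ by symmetry, with equality in the collinear case. For the last claim, pick one point $z_\pm$ from each class and let $M=\max_i|\langle g,z_i-z_{y_i}\rangle|$. Then $\mathbb EM\le\rho\sqrt{2\log 2n}$. For every $r>0$,
$$\chi\ge\mathbb P(\langle g,z_+-z_-\rangle>r)-\mathbb P(2M\ge r)\ge\tfrac12-r-\frac{2\rho\sqrt{2\log2n}}r.\qquad∎$$

## C Proofs of Optimization Dynamics in Phase II

In Appendices C, D and E.1, we work in the setting of Section 4.3 and rescale time so that $\beta=1$. Note that $\eta=o(\Delta^2)$ and $\langle x_i,x_l\rangle=1-O(\Delta^2)$.

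### C.1 The Slow Flow

Given positive weights on the inputs, let $\bar z_\pm$ be the weighted class means and let $r=\|\bar z_+-\bar z_-\|\ge1$. Define
$$\vartheta_l^0=\frac{2y_l}{r^2}\Big\langle\bar z_+-\bar z_-,\,z_l-\frac{\bar z_++\bar z_-}2\Big\rangle=1+\frac{2y_l}{r^2}\langle\bar z_+-\bar z_-,\,z_l-\bar z_{y_l}\rangle.\tag{7}$$
Then $1-2\rho\le\vartheta_l^0\le1+2\rho$. In the collinear case, the two outermost points have $\vartheta_l^0\ge1$.

**Lemma C.1.** Each $y_iF_i$ increases strictly to $+\infty$, and $D$ decreases strictly to $-\infty$. In the collinear case, $\max_iF_i$ and $\min_iF_i$ are attained only at the outermost points when $\tau>0$.

*Proof.* Use the weights $\omega_ie^{-y_iF_i}$, and let $\ell=\log(R(0)/R)$. Differentiating in $\tau$ gives
$$\zeta'=\tfrac R2(\bar z_+-\bar z_-),\qquad\ell'=\tfrac14Rr^2,\qquad y_iF_i'=\vartheta_i^0\ell'.\tag{8}$$
Since $(1/R)'=r^2/4\ge1/4$, we have $\ell\to\infty$, which proves the first claim. In the collinear case, $\zeta$ points from the negative class to the positive class, which proves the last claim. The maximum of the $F_i$ is attained on $I_+$ and the minimum on $I_-$. In both cases, therefore, $D'\le-(1+2\rho)(\alpha_0-\alpha)\ell'$. ∎

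### C.2 Approximation of the Preactivations

Let $H=\max\{\alpha\max_iF_i,\,-\min_iF_i\}$. By Lemma C.1, $H$ is increasing, and $H(0)=\frac\alpha2\log p$.

**Lemma C.2.**

**(a)** Locally uniformly in $\tau\in(0,\infty)$, we have $f(x_l)=F_l+o(1)$ and
$$(1+\alpha)\langle u_k,x_l\rangle=H+F_l+o(1),\qquad(1+\alpha)\langle v_k,x_l\rangle=H-\alpha F_l+o(1).$$

**(b)** For each $\tau_1>0$, we have $\mathcal L_+/\mathcal L_-=1+o(1)$ uniformly on $\tau\ge\tau_1$.

**(c)** There is a constant $\bar\tau$ such that all of $\mathcal K_-$ is fully active for $\tau\ge\bar\tau$.

*Proof.* By Theorem 4.1, it suffices to treat the reduced flow, provided that we obtain a positive constant lower bound in (c). In this proof, $f$, $\lambda_l$ and $\mathcal L$ refer to the network $\sigma(\langle u,x\rangle)-\sigma(\langle v,x\rangle)$. Its loss equals $\Phi$ by Lemma A.1(b).

Let $G=\sum_l\lambda_ly_lx_l$. Put $\nu_l=\lambda_l(1-\xi_l)$, where $\xi_l$ is the gate on $x_l$ of the neuron of sign $-y_l$. Then
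$$\dot u=G+\sum_{I_-}\nu_jx_j,\qquad\dot v=\alpha\Big(-G+\sum_{I_+}\nu_ix_i\Big).\tag{9}$$
Set $w=u-v$, $g_l=\langle w,x_l\rangle$, $W=\alpha u+v$ and $N=\alpha\int_0^t\sum_l\nu_l$. Since $\dot W=\alpha\sum_l\nu_lx_l$,
$$(1+\alpha)u=W+w,\qquad(1+\alpha)v=W-\alpha w,\qquad(1-C\Delta^2)N\le\langle W,x_l\rangle\le N.\tag{10}$$

*Step I. A prior bound.* Since $\mathcal L\le1$, any two preactivations of the same neuron differ by at most $C\tau$. Those on its own class are nonnegative, so all are at least $-C\tau$. Hence every $g_l$ and $f(x_l)$ lies within $C\tau$ of $g_1$. We claim that, for a large constant $C'$,
$$-C'(\tau+\Delta^2)\le g_1\le\tfrac12\log p+C'(\tau+\Delta^2).\tag{11}$$

Suppose $g_1$ is above the upper barrier. Then all $g_l>0$, so $\nu_j=0$ on $I_-$. Also $\mathcal L_+/\mathcal L_-\le e^{-2C'\Delta^2}$, so $\langle G,x_1\rangle\le0$. By (9), $\dot g_1\le0$, and so the barrier cannot be crossed. Below the lower barrier, the same reasoning and $p>1$ give $\nu_i=0$ on $I_+$ and $\dot g_1\ge0$.

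This proves (11). In particular, the $\lambda_l$ are bounded below on bounded $\tau$-intervals.

*Step II. The classes balance.* Let $S^2=\|\dot u\|^2+\|\dot v\|^2/\alpha=-\dot{\mathcal L}$. In the coordinates $(u,v/\sqrt\alpha)$ and the time $\int\mathcal L\,dt$, the reduced flow is the subgradient flow of the convex function $\log\Phi$. By (F1), $S/\mathcal L$ is nonincreasing. Then so is $S$, which gives $S^2\le1/t$.

By Step I, $S/\mathcal L=O(\Delta)$ at $\tau=\tau_1$, and hence at all later times. Applying this bound to $\dot W$ and then to $\dot u$ gives
$$\sum_l\nu_l+\|G\|+|\mathcal L_+-\mathcal L_-|=O(\Delta\mathcal L)\qquad(\tau\ge\tau_1).\tag{12}$$
This proves (b). On a compact interval $[\tau_1,\tau_2]$, it also gives $\nu_l<\lambda_l$. On that interval all preactivations are therefore nonnegative, and $f(x_l)=g_l$.

*Step III. The predictions.* Let $\Pi$ be the projection onto $x_0^\perp$, and put $\tilde\zeta=\Delta\Pi w$. By (9), $\|\tilde\zeta\|\le C\tau$. On $[\tau_1,\tau_2]$ we have
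$$g_l=\langle w,x_0\rangle+\langle\tilde\zeta,z_l\rangle+O(\Delta).$$
By (12), $\langle w,x_0\rangle=\frac12\log(R_+/R_-)(\tilde\zeta)+O(\Delta)$. Therefore
$$\frac{d\tilde\zeta}{d\tau}=\sum_l\lambda_ly_lz_l+O(\Delta)=-\nabla R(\tilde\zeta)+O(\Delta).$$
Since $R$ is convex, $\|\tilde\zeta-\zeta\|\le C\tau_1+O(\Delta)$ on $[\tau_1,\tau_2]$, with $C$ independent of $\tau_1$. As $\tau_1$ is arbitrary, $g_l=F_l+o(1)$ locally uniformly.

*Step IV. The preactivations.* We determine $N$ by the usual Skorokhod reflection argument. Let $M=\max\{\alpha\max_lg_l,-\min_lg_l\}$. On $[\tau_1,\tau_2]$, nonnegativity of the preactivations and (10) give $N\ge M=H+o(1)$.

Conversely, $N$ grows only when some preactivation is nonpositive, and at such times $(1-C\Delta^2)N\le M$. Hence
$$(1-C\Delta^2)N(t)\le\max_{t'\le t}M(t').$$
By (11), $M\le H(0)+C(\tau_1+\Delta^2)$ for $\tau\le\tau_1$. Since $H$ is increasing and $\tau_1$ is arbitrary, $N=H+o(1)$. With (10), this proves (a).

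*Step V. Late times.* Use (12) with $\tau_1=1$, and put $\Lambda=\log(1/\mathcal L)$. In each class, the input with the largest $\lambda_l$ has $\lambda_l\ge\mathcal L/(3n)>\nu_l$. Both preactivations are nonnegative there, so $y_lg_l=\Lambda+O(1)$. For the negative class, this and (10) give $N\ge\Lambda-C$.

Next, (9) and (12) give
$$\Pi\dot w=\tfrac12(1+\alpha)\Delta\mathcal L\,(\bar z_+-\bar z_-)+O(\Delta^2\mathcal L).$$
Since $r\ge1$ and $\|\dot w\|^2\le(1+\alpha)S^2$,
$$\dot\Lambda=\frac{S^2}{\mathcal L}\ge\frac{\|\dot w\|^2}{(1+\alpha)\mathcal L}\ge(1-O(\Delta))\frac\Delta2\|\dot w\|.$$
For $i,i'\in I_+$, it follows that $|\dot g_i-\dot g_{i'}|\le(2\rho+O(\Delta))\dot\Lambda$. These differences are bounded at $\tau=1$, so $g_i\le(1+2\rho+O(\Delta))\Lambda+C$ for all $i\in I_+$. By (10),
$$(1+\alpha)\langle v,x_i\rangle\ge\big(1-\alpha(1+2\rho)-O(\Delta)\big)\Lambda-C\qquad(\tau\ge1).$$
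The coefficient of $\Lambda$ is bounded below by a positive constant. Also, $\Lambda$ is nondecreasing, and by (a) it approaches $\log(1/R)$ locally uniformly. So the right side exceeds $1$ for all $\tau\ge\bar\tau$, if $\bar\tau$ is large. The preactivations of $v$ on $I_-$ are at least as large. This proves (c). ∎

### C.3 A Scalar Equation for the Activation Patterns

Lemma C.2 cannot distinguish a zero preactivation from a small positive one, so we return to the actual network. Enlarge $\bar\tau$ so that $\bar\tau>\tau_{\rm II}+1$, and call $\tau_0/3\le\tau\le\bar\tau$ *the window*.

Each $u_k$ and $v_k$ satisfies (9), with the common vector $G=\sum_l\lambda_ly_lx_l$ and its own coefficients $\nu_{kl}=\lambda_l(1-\xi_{kl})$. Write
$$\nu_k=\sum_l\nu_{kl},\qquad G_l=\langle G,x_l\rangle,\qquad\hat\lambda_l=\lambda_l/\mathcal L,\qquad f_l=f(x_l).$$
Let $P_k$ be the smallest preactivation of $u_k$ or $v_k$. It is attained on the opposite class. Lemma C.2(a) gives
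$$(1+\alpha)P_k=\sigma(\pm D)+o(1)\qquad(k\in\mathcal K_\pm).\tag{13}$$

By Lemma C.2(b), $G_l=o(\mathcal L)$ for $\tau\ge\tau_0/4$. On $[\tau_0/4,\bar\tau]$, a negative preactivation has $\nu_{kl}=\lambda_l$, so it increases at a rate bounded below. Together with (13), this shows that all preactivations of living neurons are nonnegative in the window. In the window, a clipped neuron thus has $P_k=0$.

Using the weights $\lambda_l$ in (7), define
$$U=\frac{\Delta^2r^2}4,\qquad Y=\frac1{\mathcal LU}\sum_l\hat\lambda_lG_l.$$
Then $G_l-\mathcal LUY=\langle G,x_l-\sum_i\hat\lambda_ix_i\rangle$. The components along $x_0$ contribute $o(\Delta^2\mathcal L)$ to this product, and $\Pi G=\frac12\Delta\mathcal L(\bar z_+-\bar z_-+o(1))$. Hence, for all $\tau\ge\tau_0/4$,
$$G_l=\mathcal LU\,(Y+y_l\vartheta_l),\qquad\vartheta_l=\vartheta_l^0+o(1).\tag{14}$$

Since $\alpha$ stays away from $\alpha_0$, we can fix constants $0<B_1<B_2<B_3$ with two properties:

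- $B_1-\alpha B_3$ is bounded below by a positive constant.
- In the window, every index $l$ that attains some $P_k$ has $\vartheta_l\in[B_1,B_2]$.

In the collinear case we use here that only the outermost points can attain $P_k$, by Lemmas C.1 and C.2(a).

Write $\vartheta_{(k)}$ for $\vartheta_l$ at an index attaining $P_k$. For a fully active neuron, (9) and (14) give
$$\dot P_k=\mathcal LU(Y-\vartheta_{(k)})\quad(k\in\mathcal K_+),\qquad\dot P_k=-\alpha\mathcal LU(Y+\vartheta_{(k)})\quad(k\in\mathcal K_-).\tag{15}$$
Set $E_k=0$ for a fully active neuron, and $E_k=\vartheta_{(k)}\mp Y$ for a clipped neuron in $\mathcal K_\pm$. Let $E_\pm$ be the mean of $E_k$ over $\mathcal K_\pm$.

**Lemma C.3.** For all $\tau\ge\tau_0/4$,
$$U\dot Y=-\sum_l\hat\lambda_l\dot f_l+o\big(\max_l|\dot f_l|\big).\tag{16}$$
In the window, $E_k\ge0$ almost everywhere, and
$$\dot Y/\mathcal L=-(1+\alpha)Y-E_++\alpha E_-+o(1+|Y|).\tag{17}$$

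*Proof.* We have $UY=\sum_{i,l}\hat\lambda_i\hat\lambda_ly_i\langle x_i,x_l\rangle$ and
$$\tfrac d{dt}\hat\lambda_l=-\hat\lambda_l\Big(y_l\dot f_l-\sum_i\hat\lambda_iy_i\dot f_i\Big).$$
Since $\langle x_i,x_l\rangle=1+O(\Delta^2)$ and $\sum_l\hat\lambda_ly_l=o(1)$, the derivative of $UY$ has the form of the right side of (16). Moreover, $UY=o(1)$ and $\dot U/U=O(\max_l|\dot f_l|)$, so $Y\dot U$ is absorbed in the error. This proves (16).

In the window, the zero preactivation of a clipped neuron has zero derivative almost everywhere. By (9) and (14), this says $\nu_k(1+O(\Delta^2))=\mathcal LUE_k$. The same identity is trivial for fully active neurons. So $E_k\ge0$. Since all preactivations are nonnegative,
$$\dot f_l=(1+\alpha)G_l+\mathcal LU\big(E_+-\alpha E_-+O(\Delta^2)(1+|Y|)\big).$$
Substituting into (16) gives (17). ∎

**Proof of Theorem 4.3.** (S1) is part of Lemma C.2(a). By (13), no positive neuron is clipped in the window before slow time $\tau_{\rm II}-o(1)$.

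In the window, $\mathcal L=\Theta(1)$ and $|Y|=O(\Delta^{-2})$. For $Y\ge0$, the right side of (17) is at most $\alpha B_2-Y+o(1+Y)$. For $Y\le0$ and $t<T_{\rm II}$, it is at least $|Y|-o(1+|Y|)$. The transients therefore last $O(\log(1/\Delta))$ time units. From slow time $\tau_0/2$ on,
$$Y\le\alpha B_2+o(1)\ \text{ in the window},\qquad Y\ge-o(1)\ \text{ until }T_{\rm II}.\tag{18}$$

By (15) and (18), a fully active positive neuron has $\dot P_k\le-\Omega(\Delta^2)$ in the rest of the window. A clipped positive neuron therefore stays clipped there. Since $P_k=o(1)$ at $\tau_{\rm II}$, clipping occurs by slow time $\tau_{\rm II}+o(1)$. This proves (S2).

Likewise, a fully active negative neuron has $\dot P_k\le-\Omega(\Delta^2)$ until $T_{\rm II}$. By (13), it has $P_k=o(1)$ at $\tau_0/2$. So it is clipped before $t_0$ and stays clipped until $T_{\rm II}$. This proves (S3). ∎

## D Proofs of Optimization Dynamics in Phase III

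**Proof of Theorem 4.4(S1).** At $T_{\rm II}$, one positive neuron has $P_k=0$. By Theorem 4.1, all of them have $P_k\le70\eta=o(\Delta^2)$. These values decrease at rate $\Omega(\Delta^2)$ while positive, so $T_{\rm II}^{\rm PT}-T_{\rm II}=o(1)$.

By (17), $|\dot Y|=O(1+|Y|)$. By (18), the inequality $Y>-B_1/2$ thus persists for a time $\Omega(1)$ after $T_{\rm II}$. During that time, (15) prevents any negative neuron from becoming fully active. Hence $T_{\rm III}-T_{\rm II}=\Omega(1)$.

After $T_{\rm II}^{\rm PT}$, we have $E_+\ge B_1-Y$ and $E_-\le\sigma(B_2+Y)$ in the window. So
$$\dot Y/\mathcal L\le-\min\{B_1-\alpha B_2,\ B_1+\alpha Y\}+o(1+|Y|).$$
The right side is below a negative constant whenever $Y\ge-B_3$. Therefore
$$Y\le-B_3\quad\text{from time $T_{\rm II}+O(1)$ to the end of the window}.\tag{19}$$
On this interval, a clipped negative neuron would have $E_k<0$, which can happen only on a null set of times. By (15), $\dot P_k>0$ almost everywhere. All negative neurons are therefore fully active after the left endpoint of the interval. In particular, $T_{\rm III}-T_{\rm II}=O(1)$. ∎

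**Proof of Theorem 4.4(S2).** Here $r=1$ and $\vartheta_l^0=1$, so (8) gives
$$F_\pm=\tfrac12\log p\pm\ell,\qquad e^\ell=1+\frac{\sqrt p}{2(1+p)}\tau.$$
The plateau ends at $\ell=\frac12\log p$, and $D$ vanishes at $\ell=\frac{1+\alpha}{2(1-\alpha)}\log p$. This gives the first two formulas. It also gives $1/\mathcal L(T_{\rm II})\sim\frac12(1+p)p^{\alpha/(1-\alpha)}$.

In Phase II, (17) reads $\dot Y/\mathcal L=\alpha-Y+o(1)$, so $Y(T_{\rm II})=\alpha+o(1)$. In Phase III, it reads $\dot Y/\mathcal L=-(1-\alpha)+o(1)$. By (15) and $E_k\ge0$, this phase ends at $Y=-1+o(1)$. Its duration is thus asymptotic to $(1+\alpha)/((1-\alpha)\mathcal L(T_{\rm II}))$. ∎

## E Proofs of Optimization Dynamics in Phase IV

### E.1 The Final Activation Pattern

**Proof of Theorem 4.5.** The claim for $\mathcal K_-$ follows from the argument after (19) and Lemma C.2(c). The claim for $\mathcal K_+$ has been proved in the window. It remains to consider $\mathcal K_+$ for $\tau\ge\bar\tau$, when preactivations may be strictly negative.

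For $k\in\mathcal K_+$, we have
$$\sum_l\hat\lambda_l(1-\xi_{kl})=\frac{\nu_k}{\mathcal L},\qquad\sum_l\hat\lambda_l\xi_{kl}\ge\frac{\mathcal L_+}{\mathcal L}=\frac12+o(1).$$
Using $G_l=o(\mathcal L)$, we obtain
$$\sum_l\hat\lambda_l\xi_{kl}\langle\dot u_k,x_l\rangle\ge\mathcal LUY-\frac{\nu_k}{\mathcal L}\max_l|G_l|+\big(\tfrac12-o(1)\big)\nu_k\ge\mathcal LUY+\frac{\nu_k}3.$$
The negative neurons are fully active. Writing $\bar\nu$ for the mean of $\nu_k$ over $\mathcal K_+$, it follows that
$$\sum_l\hat\lambda_l\dot f_l\ge(1+\alpha)\mathcal LUY+\frac{\bar\nu}3,\qquad\max_l|\dot f_l|=O\big(\mathcal LU(1+|Y|)+\bar\nu\big).$$
By (16), $\dot Y/\mathcal L\le-(1+\alpha)Y+o(1+|Y|)$. Since $Y<0$ at $\bar\tau$, we get $Y\le o(1)$ for all later times.

Now (14) and $\rho<1/2$ give $G_j<0$ for every $j\in I_-$. So $P_k$ decreases whenever it is positive, and it cannot become positive again. ∎

### E.2 Asymptotic Directional Convergence

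**Proof of Theorem 4.6(S1).** Let $k$ be a leader of sign $s$, with positive lead on $x_i$. By Lemma A.1, $\xi_{ki}=1$ from then on. Suppose no neuron of sign $s$ ever specializes. Then all of them have bounded activity and bounded norm. Hence $y_if(x_i)$ is bounded above and $\lambda_i$ is bounded below. This forces $A_k\to\infty$, a contradiction.

Each sign $s$ therefore eventually has a specialized neuron, whose speed is at least $\frac\gamma2|a_k|\mathcal L_s$. Thus $\dot{\mathcal L}\le-\Omega(\mathcal L^2)$, and $\mathcal L\to0$. Conversely, $\mathcal L\to0$ requires an unbounded neuron of each sign, and an unbounded neuron specializes.

For the probability bound, fix $i\in I_s$ and a standard Gaussian vector $g$. A random neuron leads on $x_i$ with the probability that $\langle g,x_i\rangle$ and all $\langle g,x_i-x_j\rangle$, $j\in I_{-s}$, are positive. The first variable is positively correlated with the others.

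For unit inputs, Assumption 3.1 makes $x_jx_{j'}$ the shortest side of the triangle $x_ix_jx_{j'}$. The angle at $x_i$ is thus at most $\pi/3$, and the other variables have pairwise correlations at least $1/2$. Apply (F2), comparing with $(g_*,((g_0-g_j)/\sqrt2)_j)$ for independent standard Gaussians $g_*,g_0,g_j$. The probability is at least
$$\frac12\cdot\frac1{|I_{-s}|+1}\ge\frac1{2n}.$$
Each sign has $m/2$ independent neurons, so a union bound finishes the proof. ∎

**Proof of Theorem 4.6(S2).** The bound for non-living neurons is Lemma A.1(a). Choose $T$ after which all living neurons are specialized, and let $\theta$ now denote only their weights. Then $y_if(x_i)=Q_i(\theta)+e_i(t)$, where $Q_i$ is given by (6) and $e$ has finite total variation.

The $Q_i$ are concave, Lipschitz and positively homogeneous. Problem (3) is feasible: take $u=-v=(x_i-x_j)/\gamma$ with $i\in I_+$ and $j\in I_-$. Let $\theta^*$ be the least-norm point with all $Q_i\ge1$. By uniqueness, its neurons of equal sign coincide. They therefore equal $\bar u/(am_+)$ and $\bar v/(am_-)$, and
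$$\Gamma^{-2}:=\|\theta^*\|^2=\big(\|\bar u\|^2+\|\bar v\|^2/\alpha\big)/\beta.$$

Use the time $s=\int_T^t\mathcal L$, with primes denoting $d/ds$. We have $s\to\infty$, because $\theta$ is unbounded and $\|\dot b_k\|\le a\mathcal L$. The flow becomes $\theta'=\sum_i\hat\lambda_ig_i$, where $\hat\lambda_i=\lambda_i/\mathcal L$ and $g_i$ is a supergradient of $Q_i$ at $\theta$.

*Step I. Direction.* We use the classical perceptron comparison. Concavity and homogeneity give $\langle g_i,\theta^*\rangle\ge Q_i(\theta^*)\ge1$, so $\langle\theta,\theta^*\rangle\ge s-C$. Since $\hat\lambda_i\le C\exp(\min_lQ_l-Q_i)$, we also have
$$\tfrac12(\|\theta\|^2)'=\sum_i\hat\lambda_iQ_i\le\min_iQ_i+C\le\Gamma\|\theta\|+C.$$
Hence $\|\theta\|\le\Gamma s+o(s)$. Expanding $\|\theta/s-\Gamma^2\theta^*\|^2$ gives $\theta/s\to\Gamma^2\theta^*$. Consequently,
$$\log(1/\mathcal L)=\min_iQ_i+O(1)=\Gamma^2s+o(s).\tag{20}$$

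*Step II. Speed.* For fixed $e$, the function $\log\sum_i\omega_i\exp(-Q_i-e_i)$ is convex in $\theta$, and $-\theta'$ is one of its subgradients. The weights $\hat\lambda_i$ are Lipschitz in $e$, uniformly in $\theta$. Monotonicity of the subdifferential therefore gives, for $h>0$,
$$\tfrac d{ds}\|\theta(s+h)-\theta(s)\|\le C\|e(s+h)-e(s)\|.$$
Integrate, divide by $h$, and let $h\to0$. At points of differentiability $s_1<s_2$, we obtain
$$\|\theta'(s_2)\|\le\|\theta'(s_1)\|+C\int_{s_1}^\infty\|e'\|.$$
So $\|\theta'\|$ has a limit.

The non-living neurons have bounded and integrable speeds in the time $s$. Hence $(\log(1/\mathcal L))'$ equals $\|\theta'\|^2$ plus an integrable function. By (20), the limit of $\|\theta'\|$ is $\Gamma$.

Thus $1/\mathcal L\sim\exp\varphi(s)$ for a function $\varphi$ with $\varphi'\to\Gamma^2$. It follows that
$$t-T=\int_0^s\frac{ds'}{\mathcal L}\sim\frac1{\Gamma^2\mathcal L}.$$
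This is the loss formula. With (20), it gives $\log t\sim\Gamma^2s$, and so $\theta/\log t\to\theta^*$. ∎

### E.3 Implicit Bias

**Proof of Theorem 4.7(S1).** On the living subnetwork, $y_if(x_i)\ge Q_i$, so $\theta^*$ is feasible. A global solution exists, and it is a KKT point by (F3). It therefore satisfies
$$b_k=a_k\sum_i\mu_iy_i\xi_{ki}x_i,\qquad\mu_i\ge0.\tag{21}$$
By Lemma A.1(c), each of its nonzero neurons is specialized. Hence $Q_i=y_if(x_i)\ge1$ at this solution. Its norm is at most $\|\theta^*\|$, so it equals $\theta^*$. This also settles the case in which every neuron is living.

If a neuron $k'$ is not living, its limiting weight is zero. Take a living neuron $k$ of the same sign, and replace $(b_k,0)$ by $((1-\epsilon)b_k,\epsilon b_k)$. This preserves $f$ and lowers the norm for every $\epsilon\in(0,1)$. ∎

**Proof of Theorem 4.7(S2).** Now $\dot a_k=\sum_i\lambda_iy_i\sigma(\langle b_k,x_i\rangle)$, so $a_k^2-\|b_k\|^2$ is conserved. Thus $|a_k|\ge\|b_k\|$ and $|\dot a_k|\le\mathcal L(0)|a_k|$. The signs never change, and Lemma A.1 still applies. A leader has $|a_k|\ge h_{ki}$ bounded below, and $a_k$ is bounded whenever $b_k$ is. The proof of Theorem 4.6(S1) therefore gives $\mathcal L\to0$.

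Consider any KKT point. It satisfies (21) and $a_k=\sum_i\mu_iy_i\sigma(\langle b_k,x_i\rangle)$, which together give $|a_k|=\|b_k\|$. Define the concave, positively homogeneous functions
$$\psi_s(b)=\sum_{I_s}\mu_i\langle b,x_i\rangle-\sum_{I_{-s}}\mu_j\sigma(\langle b,x_j\rangle).$$
A nonzero neuron of sign $s$ is specialized by Lemma A.1(c). So (21) says that its unit direction $\hat b$ is a supergradient of $\psi_s$ at $\hat b$. This has two consequences.

- The vector $\hat b$ is the unique minimizer of $\frac12\|b\|^2-\psi_s(b)$. All nonzero neurons of sign $s$ thus have the same direction.
- We have $\psi_s(b)\le\|b\|$ for all $b$, with equality on the ray through $\hat b$.

Put $u=\sum_{a_k>0}a_kb_k$ and $v=\sum_{a_k<0}|a_k|b_k$. Then $f(x)=\sigma(\langle u,x\rangle)-\sigma(\langle v,x\rangle)$, $q_i(u,v)=y_if(x_i)$, and $\frac12\|\theta\|^2=\|u\|+\|v\|$. Every $(u',v')$ satisfying the constraints of (3) has
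$$\|u'\|+\|v'\|\ge\psi_+(u')+\psi_-(v')=\sum_i\mu_iq_i(u',v')\ge\sum_i\mu_i.$$
Equality holds at $(u,v)$ by complementary slackness, so $(u,v)$ is a minimizer.

The minimizer is unique. Indeed, by equality in the triangle inequality, two minimizers have the same direction of $u$ and the same direction of $v$. If they are distinct, orient the segment between them so that $\|u\|$ increases and $\|v\|$ decreases. Along it, $q_i$ is strictly increasing for $i\in I_+$ and strictly decreasing for $i\in I_-$. All constraints are then slack at the midpoint, which contradicts optimality.

All KKT points therefore have the same norm and the same predictor. A global solution is one of them, so all are global solutions. The limit follows from (F3). ∎

## F Proof of the Phase Diagram

**Proof of Theorem 4.8(S1).** Rescale time so that $\beta=1$. Put $P=\langle u,x_-\rangle$, $Q=\langle v,x_+\rangle$ and $Z=\lambda_+/\lambda_-$. Tracking this ratio is an idea of [1]. With gates $\xi\in\partial\sigma(P)$ and $\xi'\in\partial\sigma(Q)$,
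$$\dot P=\lambda_-(cZ-\xi),\qquad\dot Q=\alpha\lambda_-(c-\xi'Z).$$
So $P$ can rest at zero when $Z\le1/c$, and $Q$ can rest at zero when $Z\ge c$. Substituting the corresponding gates into $\frac d{dt}\log Z=\dot q_--\dot q_+$ gives the following table.

| Pattern | $\lambda_-^{-1}\frac d{dt}\log Z$ | Equilibrium |
|---|---|---|
| II: $P>0$, $Q=0$ | $(1+c)\big(1+\alpha(1-c)-Z\big)$ | $Z_{\rm II}=1+\alpha(1-c)$ |
| III: $P=Q=0$ | $(1-c^2)(\alpha-Z)$ | $\alpha$ |
| IV: $P=0$, $Q>0$ | $(1+c)\big(\alpha-(\alpha+1-c)Z\big)$ | $Z_{\rm IV}=\alpha/(\alpha+1-c)$ |

In each pattern, $Z$ moves monotonically toward the equilibrium. Also, $\frac d{dt}(1/\lambda_-)=\dot q_-/\lambda_-$ is bounded, so $\int^\infty\lambda_-=\infty$. Hence $Z$ converges to the equilibrium if the pattern lasts forever. Note that $Z_{\rm II}<1/c$ exactly when $\alpha<1/c$, and $Z_{\rm IV}<c$ exactly when $\alpha<c$.

We now construct a solution from $Z(0)=p$. By uniqueness, it is the reduced flow.

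- If $pc>1$, start in pattern II. For $\alpha>1/c$, we have $Z>1/c$ forever, and $P$ keeps increasing. For $\alpha<1/c$, the ratio falls below $1/c$ and $P$ returns to zero in finite time. At that time $1<Z<1/c$, and pattern III begins.
- If $pc<1$, start in pattern III.
- Pattern III lasts forever if $c<\alpha<1/c$. If $\alpha<c$, then $Z$ reaches $c$ and pattern IV follows forever, with $Z<c$ and $Q$ increasing. If $\alpha>1/c$, then $Z$ reaches $1/c$ and pattern II follows forever, with $P$ increasing.

It remains to pass to the network. By Theorem 4.1, its rescaled preactivations and its ratio $Z$ are within $O(\eta)$ of the reduced ones for all $t\ge T_{\rm I}$. Away from $0$ and the switching times, a positive value of $P$ or $Q$ is bounded below. The corresponding neurons are then fully active.

Away from those times, $Q=0$ implies that $Z-c$ is bounded below by a positive constant. Any positive value of $\langle v_k,x_+\rangle$ is then $O(\eta)$ and decreases at rate $\alpha\lambda_-(Z-c)$. So the neuron is clipped within time $O(\eta)$ and stays clipped. The case $P=0$ is the same, with $1-cZ$ in place of $Z-c$. All switches are transversal, so the estimates are locally uniform in $\alpha$. ∎

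**Proof of Theorem 4.8(S2).** On $[0,T_{\rm I}]$ we have $\lambda_\pm=\omega_\pm(1+O(\eta))$. Let $X$ and $X'$ be a neuron's preactivations on its own input and on the other input. If $X<0$, then $\dot X\le0$, so the neuron cannot live.

If $X>0$ and the neuron is positive, then $\dot X\ge a(\lambda_+-c\lambda_-)>0$, so it lives. The same holds for a negative neuron when $pc<1$. In these cases the survival probability is $1/2$.

Now let $pc>1$, and take a negative neuron with $X>0$. If $X'\le0$, it is specialized. Otherwise, up to factors $1+O(\eta)$, the pair $(X,X')$ moves with velocity $-a\omega_-(pc-1,\,p-c)$. One coordinate reaches zero before $T_{\rm I}$. If $X'$ does so first, the neuron is specialized. If $X$ does so first, it becomes negative, because $\dot X\le a(\lambda_--c\lambda_+)<0$.

Outside a set of initial directions of probability $o(1)$, the neuron therefore lives exactly when
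$$\langle b_k(0),x_-\rangle>0\quad\text{and}\quad\big\langle b_k(0),\,(p-c)x_--(pc-1)x_+\big\rangle>0.$$
The cosine of the angle between these two normals is $p\sin\Delta/\sqrt{p^2-2pc+1}=\sin\phi$, where $\phi=\arctan\frac{p\sin\Delta}{pc-1}$. The event thus has probability $\frac14+\frac\phi{2\pi}$. The law of large numbers gives $\alpha\to\frac12+\frac\phi\pi$. ∎
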